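# SHARP POLYNOMIAL-TIME REDUCTIONS BETWEEN VARIANCE ESTIMATION AND REGRESSION UNDER ISOTROPIC GAUSSIAN DESIGN AND BOUNDED SIGNAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimators of the error variance in high-dimensional linear regression are built on an estimator of the coefficients. We show that each task reduces to the other, and we find the exact relation between their risks. The model has $n$ observations and $p$ independent standard Gaussian predictors, with $n\le p=o(n^2)$. The coefficient vector has bounded norm, and the errors are Gaussian with variance $v$ bounded away from zero and infinity. Put
$$\Phi(v,\rho)=\frac{2p}{n^2}(v+\rho)^2+\frac2n(v^2-\rho^2).$$
We introduce calibrated cross-fitting (CCF). It converts any regression estimator with mean squared error $\rho$ into an exactly unbiased variance estimator with variance at most $\Phi(v,\rho)$. It also converts any variance estimator whose mean squared error is at most $\Phi(v,\rho)$ on a shrinking neighborhood of the parameter into a regression estimator with mean squared error at most $\rho$. Both bounds are asymptotic, hold parameter by parameter, and allow an arbitrarily small fixed slack in the sample size and the risk. The input is used as a black box. The running time is polynomial, with an exponent that depends on the slack and on the parameter bounds.

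*2020 Mathematics Subject Classification.* Primary: 62J05; Secondary: 62C20, 68Q17.

*Key words and phrases.* Variance estimation, high-dimensional regression, computational equivalence, calibrated cross-fitting.

## 1. Introduction

We study the linear model
$$y=x^T\beta+\varepsilon,\qquad x\sim N(0,I_p),\quad \varepsilon\sim N(0,v),\tag{1}$$
where $x$ and $\varepsilon$ are independent and $\theta=(\beta,v)$ is unknown. A sample of $n\le p$ independent observations $z_i=(x_i,y_i)$ is also written $\boldsymbol y=X\beta+\boldsymbol\varepsilon$. By regression we mean estimation of $\beta$ under squared Euclidean loss, which here equals the excess prediction error.

Two questions connect regression with the estimation of $v$.

- (From regression to variance). Given an arbitrary regression method, how accurately can $v$ be estimated with its help?
- (From variance to regression). Can a fast algorithm estimate the single number $v$ accurately when no fast algorithm estimates $\beta$ well?

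### 1.1. Literature review

One group of methods starts from a sparse fit. It includes refitted cross-validation [9], the scaled lasso [17], and the natural and organic lasso [21]. Wang, Kong, Zhuang and Wang [20] proposed the natural adaptive elastic-net (NAEN) for coefficient vectors with many non-zero entries.

A second group uses the distribution of the design. Dicker [7] gave a moment estimator that needs no sparsity, and a likelihood method was analyzed in [8]. Verzelen and Gassiat [19] showed that $p/n^2$ is the optimal order of the mean squared error when the sparsity exceeds $\sqrt p$ and the signal is bounded. Kong and Valiant [14] treated more general designs by U-statistics. For $p$ proportional to $n$, the two approaches were combined in [2] for the lasso. Bellec [4] obtained root-$n$ estimators from general convex penalties, under strong convexity or sparsity conditions.

On the computational side, approximate message passing (AMP) has an exactly known regression risk [3]. For independent random coefficients it is conjectured to be optimal among efficient algorithms, even where it is statistically suboptimal [1, 5]. Reductions from recovering a hidden vector to answering a scalar question are familiar in cryptography [15]. We know of no earlier reduction between variance estimation and regression that accepts arbitrary estimators and preserves the leading constant of the risk.

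### 1.2. Challenge and motivation

Reference [20] attributes the difficulty of variance estimation to that of fitting the regression model. Its Proposition 3.1 identifies the NAEN with an optimal value,
$$\widehat\sigma^2=\min_b\Big\{n^{-1}\|\boldsymbol y-Xb\|^2+2\lambda_1\sum_jw_j|b_j|+2\lambda_2\|b\|^2\Big\}.$$
With the weights held fixed, the envelope theorem gives $\nabla_{x_i}\widehat\sigma^2=-\frac2n(y_i-x_i^T\widehat b)\,\widehat b$, where $\widehat b$ is the minimizer. Thus the direction of the regression estimate can be read off from the sensitivity of the variance estimate to one observation. Our starting point is that this idea can be applied to every accurate variance estimator.

The next example shows what is needed to obtain sharp constants.

**Example 1.1.** For a fixed vector $b$ with $\|b-\beta\|^2=\rho$, the estimator of [7] applied to $\boldsymbol y-Xb$ has asymptotic variance
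$$\frac{2p}{n^2}(v+\rho)^2+\frac2n(v^2+\rho^2).\tag{2}$$
Take $p=2n$, $v=1$ and $\|\beta\|^2=30$, as in the example of [20] but with independent predictors. For $b=0$, (2) equals $5646/n$. If $b$ is fitted on the sample and has $\rho=1$, then $\eta n$ fresh observations give about $16/(\eta^2n)$ for small $\eta$. A whole fresh sample of size $n$ gives $20/n$. Our procedure approaches $16/n$ with only $\eta n$ additional observations.

Fix $L>1$ and let $\Omega_L=\{\theta:\|\beta\|\le L,\ L^{-1}\le v\le L\}$. The risk of a regression estimator $b$ is $R_\theta(b)=\mathrm E_\theta\|b-\beta\|^2$. A constant estimates $v$ perfectly at one parameter, so a variance estimator $T$ must be judged on a neighborhood. For a sequence $s_n$ with $\sqrt p\ll s_n\ll n$, put
$$V_\theta(T)=\sup\big\{\mathrm E_{(\beta+\delta,\,v+t)}(T-v-t)^2:\ \|\delta\|_0\le s_n,\ \|\delta\|_\infty\le n^{-1/2},\ 0\le t\le s_n/n\big\}.$$
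The two risks are related by
$$\Phi(v,\rho)=\frac{2p}{n^2}(v+\rho)^2+\frac2n(v^2-\rho^2),\tag{3}$$
which differs from (2) in the sign of the last term.

Let $n\le p=o(n^2)$, and let $\widetilde\beta$ and $T$ be arbitrary estimators based on $n$ observations. For fixed $\eta\in(0,1)$, the CCF uses at most $(1+\eta)n$ observations and polynomially many calls to $\widetilde\beta$ and $T$. It returns an unbiased $\widehat v$ and an estimator $\widehat\beta$ such that, for large $n$ and every $\theta\in\Omega_L$,
$$\mathrm{Var}_\theta(\widehat v)\le\Phi\big(v,R_\theta(\widetilde\beta)\big)+C\eta\frac p{n^2},\qquad \Phi\big(v,R_\theta(\widehat\beta)\big)\le V_\theta(T)+C\eta\frac p{n^2}.$$
Here $C$ depends only on $L$. No sparsity is assumed, and the inputs need not be stable, continuous or defined by an optimization problem.

Several ideas in the proof are borrowed. The U-statistic kernel is that of [7, 14], applied to residuals. Finding relevant directions from gradients goes back to [16], and smoothed gradients of a black box are used in [6]. Improving an estimator until a family of tests cannot detect its error is the regularity method of [18]. We also use the stability argument for cross-validation of [12] and the rotation argument of [13].

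Section 2 defines the CCF, and Section 3 proves the two bounds. Section 4 gives their computational consequences.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th column of $X$ is $X_j$, and $\nabla^2_\beta$ is the Laplacian in $\beta$. We put $\omega=\sqrt p/n$.

Estimators may be randomized. A rule that needs fewer observations than are available uses the leading ones. For a statistic $F$ of $m'\le m$ observations, $\mathrm{Sym}_mF$ is its average over its internal randomness and over all ordered $m'$-tuples of distinct observations among $z_1,\dots,z_m$. This operation preserves means and does not increase variances.

Constants $C$ depend only on $L$, unless a subscript shows a further dependence. Terms $o(\cdot)$ refer to $n\to\infty$ with all tuning constants fixed. They are uniform over $\theta\in\Omega_L$ and over the input estimators.

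## 2. Calibrated cross-fitting

The inputs are $\widetilde\beta$ and $T$. If only one is given, the other is set to zero. We project $\widetilde\beta$ onto the ball of radius $L$ and clip $T$ to $[0,L+1]$. For large $n$ this increases neither risk. The procedure has three ingredients.

**Cross-fitting.** For $b\in\mathbb R^p$ let $r_i=y_i-x_i^Tb$ and
$$h_b(z_1,z_2)=\tfrac12(r_1^2+r_2^2)-r_1r_2\,x_1^Tx_2 .$$
With $\Delta=\beta-b$ we have $r=\varepsilon+x^T\Delta$. The variables
$$u_\Delta(z)=\varepsilon^2-v-(x^T\Delta)^2+\|\Delta\|^2,\qquad \xi_\Delta(z)=rx-\Delta$$
are centered, and
$$h_b(z_1,z_2)-v=\tfrac12\{u_\Delta(z_1)+u_\Delta(z_2)\}-\xi_\Delta(z_1)^T\xi_\Delta(z_2).\tag{4}$$
For a bounded rule $b$ that uses $m'\le m-2$ observations, define
$$U_m[b]=\mathrm{Sym}_m\,h_{b(z_3,\dots,z_{m'+2})}(z_1,z_2).$$
By (4), $U_m[b]$ is unbiased for $v$ at every parameter.

**Dithering.** Draw $t$ uniformly from $[0,\omega/\eta]$ and $q$ uniformly from $[0,q_0]$, where $q_0=\eta^{-3}p^{-1/2}$. Given $q$, let $\delta_1,\dots,\delta_p$ be independent, equal to $\pm\eta/\sqrt n$ with probability $q/2$ each and to zero otherwise. With an independent $\boldsymbol e\sim N(0,I_n)$, put
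$$\widetilde T=T(X,\ \boldsymbol y+X\delta+\sqrt t\,\boldsymbol e)-t .$$

**Probing.** For a statistic $F$ of $m$ observations, abbreviate $F(z,z')=F(z,z',z_3,\dots,z_m)$. Given the data, define two functions of a new pair $(z_1',z_2')$:
$$\begin{aligned}f_1&=\omega^{-2}\{F(z_1',z_2)-F(z_1,z_2)\},\\ f_2&=\omega^{-2}\,x_1'^Tx_2'\,\{F(z_1',z_2')-F(z_1',z_2)-F(z_1,z_2')+F(z_1,z_2)\}.\end{aligned}\tag{5}$$
Let $P_*$ be the law under which $x_1',x_2'\sim N(0,I_p)$ and $y_1',y_2'$ are standard Cauchy, all independent. For a function $f$ of the pair with $|f|\le1$, and for $\tau\in(0,1)$, set
$$w_a(f)=\mathrm E_G\big[f(\sqrt{1-\tau^2}\,x'+\tau G,\ y')\,G_a\big],\qquad a=1,2.\tag{6}$$
Here $x'=(x_1',x_2')$, $y'=(y_1',y_2')$, and $G=(G_1,G_2)$ is standard Gaussian. Testing against unit vectors shows that $\|w_a(f)\|\le1$.

The four *probes* of $F$ are indexed by $a,c\in\{1,2\}$. To compute one, draw $(z_1',z_2')$ from $P_*$ and take $f$ to be $f_c/M$ clipped to $[-1,1]$, with $M$ given below. Replace $\mathrm E_G$ in (6) by an average of $p^2$ independent draws, and project the result onto the unit ball. If $F$ is randomized, each draw uses fresh randomness.

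**The procedure.** Let $N=\lceil\eta^{-2}\rceil$. Let $\alpha_1,\dots,\alpha_N$ be reciprocals of integers that are at least 3. They depend only on $(L,\eta)$ and are chosen in (15). Put
$$M=\frac2{\alpha_1\cdots\alpha_N},\quad g_j=\alpha_jM,\quad \tau=M^{-2},\quad \lambda=M^{-9},\quad k=\Big\lfloor\frac{\eta n}{4M}\Big\rfloor,\quad m_l=n+lk .$$
Then $M\ge N$ and $2\le g_j\le M/3$. For $l=0,1,\dots,2M+1$ we define a rule $b_l$ on $m_{l+1}$ observations as follows.

- Step 1. The *candidates* of level $l$ are the rule $\widetilde\beta/L$, the rules $b_{l'}/L$ with $l'<l$, and, if $l\ge M+2$, the probes of $\widehat F_{l-1,0},\dots,\widehat F_{l-1,N}$. There are at most $CM$ candidates. Each maps at most $m_l$ observations into the unit ball.
- Step 2. Multiply the $m_l\times(p+1)$ data matrix on the left by a Haar orthogonal matrix, and apply a uniformly chosen candidate to get a vector $w$. Let $\widehat Q_l$ be the average of $ww^T$ over $n$ independent repetitions on the same data.
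- Step 3. Let $b_l$ be the projection onto the ball of radius $L$ of
$$\widehat Q_l(\widehat Q_l+\lambda I)^{-1}\,\frac1k\sum_{i=m_l+1}^{m_{l+1}}y_ix_i .$$
- Step 4. If $M<l\le2M$, define
$$F_{l,0}=\mathrm{Sym}_{m_l}\widetilde T,\qquad F_{l,j}=U_{m_l}[b_{l-2g_j}],\quad 1\le j\le N.$$
Let $\widehat F_{l,j}$, $0\le j\le N$, be the Monte Carlo version of $F_{l,j}$ that averages $n^5$ independently drawn terms.

The CCF estimators are
$$\widehat\beta=b_{2M+1},\qquad \widehat v=\frac1{MN}\sum_{l=M+1}^{2M}\sum_{j=1}^N\widehat F_{l,j}.$$
They use at most $m_{2M+2}\le(1+\eta)n$ observations. From now on, $\mathrm{ave}_l$ denotes the average over $M<l\le2M$.

## 3. Theoretical properties

The following assumption is in force throughout this section.

**Assumption 3.1.** *Model (1) holds with $\theta\in\Omega_L$. The constants $L>1$ and $\eta\in(0,1)$ are fixed, $n\le p=o(n^2)$, $\sqrt p=o(s_n)$ and $s_n=o(n)$.*

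It follows that $1/n\le\omega^2\to0$. The function $\rho\mapsto\Phi(v,\rho)$ is increasing and convex on $[0,\infty)$. It is at least $2\omega^2/L^2$, and it is $C\omega^2$-Lipschitz on $[0,4L^2]$.

The proof shows that, for most $l$, all covariances between distinct members of $F_{l,0},\dots,F_{l,N}$ are close to one value of $\Phi$. Both theorems follow from this fact. We begin with bounds for symmetrized statistics.

**Proposition 3.2.** *Fix $\alpha>0$, let $n\le m\le2n$, and let the rules $b,b'$ take values in the ball of radius $L$. The following hold for large $n$.*

*(i) If $b$ and $b'$ use at most $m-\alpha n$ observations, then*
$$\mathrm{Var}\,U_m[b]\le C_\alpha\omega^2,\qquad \mathrm E(U_m[b]-U_m[b'])^2\le C_\alpha\omega^2\,\mathrm E\|b-b'\|^2.$$

*(ii) Let $b$ be a deterministic symmetric function of $m-2d$ observations, where $\alpha n\le d\le m/4$. Let $\iota$ be the mean squared change of $b$ when $d$ of its observations are replaced by independent copies. Then*
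$$\mathrm{Var}\,U_m[b]\le C\omega^2(1+n\iota/d).$$

*(iii) Let $F=\mathrm{Sym}_mF'$, where $F'$ uses $m'\le m-\alpha n$ observations and $\mathrm{Var}\,F'\le K\omega^2$. Draw $z_1',z_2'$ independently from the model. Then the two differences in braces in (5) have $L^2$ norms at most $C_{\alpha,K}\,\omega/\sqrt n$ and $C_{\alpha,K}\,\omega/n$, respectively. Moreover $\mathrm E|f_c|^{3/2}\le C_{\alpha,K}$ for $c=1,2$.*

*Proof.* (i) The statistic $U_m[b]$ is the symmetrization of the average of $h_b$ over all pairs among the last $\lceil\alpha n\rceil$ observations. Given $b$, the terms of the decomposition (4) are orthogonal, $\mathrm Eu_\Delta^2\le C$ and $\mathrm{Cov}(\xi_\Delta)\preceq CI$. So the variance is at most $C/(\alpha n)+Cp/(\alpha n)^2$. The second bound follows in the same way from
$$\mathrm E(u_\Delta-u_{\Delta'})^2\le C\|b-b'\|^2,\qquad \mathrm{Cov}(\xi_\Delta-\xi_{\Delta'})\preceq2\|b-b'\|^2I .$$

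(ii) Take $J=\lfloor m/d\rfloor$ disjoint blocks $I_1,\dots,I_J$ of size $d$. Let $\Delta_{ac}$ be $\beta-b$, with $b$ computed from the observations outside $I_a\cup I_c$. Put
$$H_a=\frac1{(J-1)d^2}\sum_{c\ne a}\ \sum_{i\in I_a,\,j\in I_c}\big\{u_{\Delta_{ac}}(z_i)-\xi_{\Delta_{ac}}(z_i)^T\xi_{\Delta_{ac}}(z_j)\big\}.$$
Then $U_m[b]-v$ is the symmetrization of $J^{-1}\sum_aH_a$.

Let $\mathrm E_a$ integrate out block $a$. Since $\mathrm E_aH_a=0$,
$$\mathrm EH_1H_2=\mathrm E\big[(H_1-\mathrm E_2H_1)(H_2-\mathrm E_1H_2)\big].$$
Let a prime indicate that block 2 is resampled. The Cauchy–Schwarz inequality gives
$$\mathrm{Var}\,U_m[b]\le J^{-1}\mathrm EH_1^2+\mathrm E(H_1-H_1')^2.\tag{7}$$

We have $u_\Delta+\Delta^T\xi_\Delta=r\varepsilon-v$. Hence $H_1$ is the average over $i\in I_1$ of the centered quadratic form in $(x_i,\varepsilon_i)$ with matrix
$$W=\frac1{J-1}\sum_{c\ne1}\begin{pmatrix}\Delta_{1c}\\1\end{pmatrix}\Big(-\frac1d\sum_{j\in I_c}r_jx_j^T,\ \ 1\Big),\qquad r_j=\varepsilon_j+x_j^T\Delta_{1c}.$$
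This matrix is independent of block 1. Therefore
$$\mathrm EH_1^2\le C\,\mathrm E\|W\|_F^2/d,\qquad \mathrm E(H_1-H_1')^2\le C\,\mathrm E\|W-W'\|_F^2/d.$$

For any vectors $a_j$ we have $\|\sum_ja_jx_j^T\|_F^2\le\|X\|^2\sum_j\|a_j\|^2$. Also $\|X\|^2\le Cp$ outside an event of probability $e^{-p}$. That event contributes a negligible amount, because all the variables have polynomially bounded moments. Taking $a_j=r_j(\Delta_{1c}^T,1)^T$ gives $\mathrm E\|W\|_F^2\le Cp/n$.

In $W-W'$, the summand $c=2$ has second moment at most $Cp/(J^2d)$. For $c>2$ and $j\in I_c$, the observation $z_j$ is independent of $(\Delta_{1c},\Delta_{1c}')$, so $\mathrm E\|a_j-a_j'\|^2\le C\iota$. Thus
$$\mathrm E\|W-W'\|_F^2\le C(pd/n^2+\iota p/n).$$
Substitution in (7) proves (ii).

(iii) We may assume that $F'$ is deterministic and symmetric. Let $\sigma_t^2$ be the variance of the part of order $t$ in the Hoeffding decomposition [10] of $F$. It equals the corresponding variance for $F'$ multiplied by $\binom{m'}t/\binom mt\le(1-\alpha/2)^t$. The two differences have second moments
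$$2\sum_t\frac tm\sigma_t^2\qquad\text{and}\qquad4\sum_t\frac{t(t-1)}{m(m-1)}\sigma_t^2 .$$
This gives the first claim. The second follows from Hölder's inequality, $\omega\sqrt n\ge1$ and $\|x_1'^Tx_2'\|_{L^6}\le C\sqrt p$. □

Next we compute covariances with two score statistics. Define
$$A_m=\frac1m\sum_{i\le m}(\varepsilon_i^2-v),\qquad B_m=\frac1{m(m-1)}\sum_{i\ne j\le m}\varepsilon_i\varepsilon_jx_i^Tx_j,$$
$$S_m(\rho)=(1-\rho^2/v^2)A_m-(1+\rho/v)^2B_m .$$
Statements about $F_{l,0}$ will use the condition
$$V_\theta(T)\le\Phi(v,4L^2).\tag{8}$$

**Proposition 3.3.** *For $M<l\le2M$, $1\le i\le N$ and $0\le\rho\le L^2$,*
$$\big|\mathrm E[F_{l,i}S_{m_l}(\rho)]-\Phi(v,\rho)\big|\le(C\eta+o(1))\,\omega^2 .$$
*Under (8), this also holds for $i=0$, and $\mathrm{Var}\,\widetilde T\le V_\theta(T)+o(\omega^2)$.*

*Proof.* Let $F$ be a statistic of $m$ observations with polynomial growth, bias $\mu(\theta)$ and variance $O(\omega^2)$. Differentiating $\mathrm E_\theta F=v+\mu$ under the integral sign gives
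$$\mathrm E[FA_m]=\frac{2v^2}m(1+\partial_v\mu),$$
$$m(m-1)\mathrm E[FB_m]=v^2\nabla_\beta^2\mu-pm\,\mathrm E[FA_m]-\mathrm E\Big[F\sum_i(\|x_i\|^2-p)(\varepsilon_i^2-v)\Big].$$
The last expectation is $O(\omega\sqrt{np})=o(p)$. For $i\ge1$ we have $\mu\equiv0$, and the claim follows because $1\le m_l/n\le1+\eta$.

For $i=0$ and $m=m_l$,
$$\mathrm E[F_{l,0}A_m]=\frac nm\mathrm E[\widetilde TA_n],\qquad \mathrm E[F_{l,0}B_m]=\frac{n(n-1)}{m(m-1)}\mathrm E[\widetilde TB_n].$$
It therefore suffices to prove the variance bound and to show that the bias $\mu$ of $\widetilde T$ satisfies
$$|\partial_v\mu|\le C\eta,\qquad |\nabla_\beta^2\mu|\le(C\eta+o(1))\,p.\tag{9}$$

Put $Y=\widetilde T-v$, $v'=v+t$ and $\boldsymbol\varepsilon'=\boldsymbol\varepsilon+\sqrt t\,\boldsymbol e$. Given $(\delta,t)$, the dithered data follow the model with parameter $(\beta+\delta,v')$. Since $pq_0=o(s_n)$, a binomial tail bound gives $\Pr(\|\delta\|_0>s_n\mid q)\le e^{-s_n}$ for large $n$. Also $\omega/\eta\le s_n/n$ for large $n$. So for all admissible $q$ and $t$,
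$$\mathrm E[Y^2\mid q,t]\le V_\theta(T)+o(\omega^2)\le C\omega^2.\tag{10}$$
This proves the variance bound. As $t$ is uniform,
$$\partial_v\mu=\frac\eta\omega\big\{\mathrm E[Y\mid t=\omega/\eta]-\mathrm E[Y\mid t=0]\big\},$$
which gives the first half of (9).

For the second half, put $d=\eta/\sqrt n$ and
$$\ell_j=\cosh\Big(\frac{dX_j^T\boldsymbol\varepsilon'}{v'}\Big)e^{-d^2\|X_j\|^2/(2v')}-1,\qquad \ell_j^\circ=\frac{d^2}2\Big\{\Big(\frac{X_j^T\boldsymbol\varepsilon'}{v'}\Big)^2-\frac{\|X_j\|^2}{v'}\Big\}.$$
Then $\frac{d^2}2\nabla^2_\beta\mu=\mathrm E[Y\sum_j\ell_j^\circ]$. Moreover, $1+\ell_j$ is the likelihood ratio for shifting coordinate $j$ by $\pm d$ with a random sign. Hence, with $\Lambda=(1-q)^{-1}\sum_{j:\delta_j=0}\ell_j$,
$$\frac{\partial}{\partial q}\mathrm E[Y\mid q]=\mathrm E[Y\Lambda\mid q].$$
Averaging over $q$ and using (10) gives $|\mathrm E[Y\Lambda]|\le C\omega/q_0=C\eta^3\omega\sqrt p$.

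It remains to compare $\Lambda$ with $\sum_j\ell_j^\circ$. Given $(X,\delta,q,t)$, the variable $\ell_j^\circ$ is the second Hermite component of $\ell_j$. With $c_{jj'}=d^2X_j^TX_{j'}/v'$, the conditional covariances of the $\ell_j$ are $\cosh c_{jj'}-1$, and those of the $\ell_j^\circ$ are $c_{jj'}^2/2$. Since $0\le\cosh c-1-c^2/2\le c^4\cosh c$,
$$\mathrm E\Big(\sum_{j:\delta_j=0}(\ell_j-\ell_j^\circ)\Big)^2\le C\eta^8(p+p^2/n^2)\le C\eta^8p .$$
Similarly,
$$\mathrm E\Big(\sum_{j:\delta_j\ne0}\ell_j^\circ\Big)^2\le C(pq_0+p^2q_0^2/n)=o(p),\qquad q_0^2\,\mathrm E\Big(\sum_j\ell_j^\circ\Big)^2\le Cq_0^2p^2/n=o(p).$$
So $\|\Lambda-\sum_j\ell_j^\circ\|_{L^2}\le(C\eta^4+o(1))\sqrt p$. Together with (10), this yields
$$|\nabla^2_\beta\mu|\le 2n\eta^{-2}(C\eta^3+o(1))\,\omega\sqrt p,$$
which is the second half of (9). □

We now explain the purpose of the probes. Fix $\Delta$ with $\|\Delta\|\le L$, and put $\rho=\beta^T\Delta$. For two independent observations from the model, with $r_a=\varepsilon_a+x_a^T\Delta$, define
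$$\psi_1=u_\Delta(z_1)-(1-\rho^2/v^2)(\varepsilon_1^2-v),\qquad \psi_2=r_1r_2-(1+\rho/v)^2\varepsilon_1\varepsilon_2.\tag{11}$$
These measure the difference between the kernel (4) and the kernel of $S_m(\rho)$. A bounded function can correlate with them only if its smoothed gradient has a component along $\Delta$.

**Proposition 3.4.** *For every function $f$ of two observations with $|f|\le1$, and for $c=1,2$,*
$$|\mathrm E_\theta[f\psi_c]|\le C\tau+C\tau^{-1}\sum_{a=1}^2\big\{\mathrm E_*(\Delta^Tw_a(f))^2\big\}^{1/2}.$$

*Proof.* The density of the pair under $\theta$ with respect to $P_*$ is
$$D=\prod_{a=1}^2\pi(1+y_a^2)\,\frac{e^{-(y_a-x_a^T\beta)^2/(2v)}}{\sqrt{2\pi v}}\le C(1+y_1^2)(1+y_2^2).$$
Let $\mathcal Tf(x,y)=\mathrm E_Gf(\sqrt{1-\tau^2}\,x+\tau G,y)$. This operator is self-adjoint in $L^2(P_*)$. Expansion in Hermite polynomials of $x$ gives
$$\mathrm E_*(\Psi-\mathcal T\Psi)^2\le\tau^2\,\mathrm E_*\|\nabla_x\Psi\|^2.$$
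For $\Psi=\psi_cD$ we have
$$\mathrm E_*\|\nabla_x\Psi\|^2=\mathrm E_\theta\big[D\,\|\nabla_x\psi_c+\psi_c\nabla_x\log D\|^2\big]\le C .$$
Hence $|\mathrm E_\theta[(f-\mathcal Tf)\psi_c]|=|\mathrm E_*[f(\Psi-\mathcal T\Psi)]|\le C\tau$.

Let $\partial_a=\Delta^T\nabla_{x_a}$, taken with $y$ fixed, and put
$$\zeta_a=x_a^T\Delta-\rho\varepsilon_a/v,\qquad \zeta_a^+=x_a^T\Delta+\rho\varepsilon_a/v.$$
Applying $\partial_a$ to the logarithm of the Lebesgue density of the pair gives $-\zeta_a$. So $\mathrm E_\theta[\zeta_a\varphi]=\mathrm E_\theta[\partial_a\varphi]$ whenever $\varphi$ is smooth in $x$ and grows at most polynomially, together with its gradient. Direct calculation gives
$$\psi_1=-\zeta_1\zeta_1^++\partial_1\zeta_1^+,\qquad \psi_2=\zeta_1r_2+(1+\rho/v)\zeta_2\varepsilon_1 .$$
Therefore
$$\mathrm E_\theta[\psi_1\mathcal Tf]=-\mathrm E_\theta[\zeta_1^+\partial_1\mathcal Tf],\qquad \mathrm E_\theta[\psi_2\mathcal Tf]=\mathrm E_\theta\big[r_2\,\partial_1\mathcal Tf+(1+\rho/v)\varepsilon_1\partial_2\mathcal Tf\big].$$
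Finally, $\partial_a\mathcal Tf=\tau^{-1}\sqrt{1-\tau^2}\,\Delta^Tw_a(f)$. Write these expectations under $P_*$ and apply the Cauchy–Schwarz inequality with the bound on $D$. □

The value of $\rho$ that arises in the CCF depends on the data. The rotations in Step 2 make it nearly deterministic, through the following inequality.

**Proposition 3.5.** *Fix $\alpha\in(0,1)$. Let $\rho$ be a function of $m\ge n$ observations with values in $[0,L^2]$, invariant under left multiplication of the data matrix by orthogonal matrices. Let $\rho'$ be its value after a given set of at least $\alpha m$ observations is replaced by independent copies. Then*
$$\mathrm E|\rho-\mathrm E\rho|\le C\alpha^{-1/2}\,\mathrm E|\rho-\rho'|+o(1).$$

*Proof.* After a linear change of the columns, the data matrix $Z$ has independent standard Gaussian entries. Let $Z'$ be the partly resampled matrix and $Z''$ an independent copy. By integration over the level sets of $\rho$, it suffices to prove
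$$\mathrm E|f(Z)-f(Z'')|\le C\alpha^{-1/2}\,\mathrm E|f(Z)-f(Z')|+o(1)\tag{12}$$
uniformly over invariant indicator functions $f$.

Expand $f=\sum_\nu c_\nu H_\nu$ in orthonormal Hermite polynomials. Let $|\nu|$ be the degree of $H_\nu$ and $t(\nu)$ the number of rows that it involves. Symmetry in the rows gives
$$\mathrm Ef(Z)f(Z')\le\sum_\nu c_\nu^2(1-\alpha)^{t(\nu)}.$$

Fix $t\ge1$. Let $g$ be the sum of the terms of degree greater than $2t$ that involve only the first $t$ rows. Let $\bar g(Z)=\mathrm E_Og(OZ)$, with $O$ Haar distributed, and let $O_t$ be the upper left $t\times t$ corner of $O$. On the Gaussian chaos of degree $j$, the operator induced by a contraction $O_t$ has norm at most $\|O_t\|^j$ [11, Chapter 4]. Hence
$$\mathrm E\bar g^2=\mathrm E[g(Z)g(OZ)]\le\mathrm E\|O_t\|^{2t+1}\,\mathrm Eg^2\le C_tm^{-t-1/2}\,\mathrm Eg^2 .$$
Invariance of $f$ gives $\mathrm Eg^2=\mathrm Efg=\mathrm Ef\bar g\le(\mathrm E\bar g^2)^{1/2}$. Thus $\mathrm Eg^2\le C_tm^{-t-1/2}$.

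Summing over the $\binom mt$ sets of rows, we see that the terms with $t(\nu)=t$ and $|\nu|>2t$ have total weight $O(m^{-1/2})$. Apply this for $t\le t_0$, bound the remaining terms by $(1-\alpha)^{t_0}$, and let $t_0\to\infty$ after $n\to\infty$. We obtain
$$\mathrm Ef(Z)f(Z')\le\sum_\nu c_\nu^2(1-\alpha)^{|\nu|/2}+o(1).$$

Let $J=\lceil\pi/(2\sqrt\alpha)\rceil$, $\phi=\pi/(2J)$ and $Z_j=Z\cos j\phi+Z''\sin j\phi$. Since $\cos\phi\ge\sqrt{1-\alpha}$, the last sum is at most $\mathrm Ef(Z_0)f(Z_1)$. For an indicator this means
$$\mathrm E|f(Z_0)-f(Z_1)|\le\mathrm E|f(Z)-f(Z')|+o(1).$$
All pairs $(Z_j,Z_{j+1})$ have the same law, and $Z_J=Z''$. The triangle inequality proves (12). □

We turn to the rules $b_l$. Let $Q_l$ be the conditional expectation of $\widehat Q_l$ given the data, and define
$$\beta_l=Q_l(Q_l+\lambda I)^{-1}\beta,\qquad \Delta_l=\beta-\beta_l,\qquad \rho_l=\beta^T\Delta_l,\qquad \bar\rho_l=\mathrm E\rho_l .$$
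These quantities are used only in the analysis. The first three are rotation-invariant, hence symmetric, functions of the first $m_l$ observations. Diagonalizing $Q_l$ shows that
$$\|\beta_l\|\le L,\qquad\|\Delta_l\|^2\le\rho_l\le L^2,\qquad\Delta_l^TQ_l\Delta_l\le\lambda L^2.\tag{13}$$

**Proposition 3.6.** *For $0\le l\le2M+1$ the following hold.*

*(i) $\mathrm E\|b_l-\beta_l\|^2=o(1)$.*

*(ii) The output $w$ of any candidate of level $l$, applied to the unrotated data, satisfies $\mathrm E(\Delta_l^Tw)^2\le CM^{-8}$.*

*(iii) We have $\bar\rho_l\le R_\theta(\widetilde\beta)+CM^{-4}$. For $l'<l$, both $\mathrm E\|\beta_l-\beta_{l'}\|^2$ and $\mathrm E|\rho_l-\rho_{l'}|$ are at most $\bar\rho_{l'}-\bar\rho_l+CM^{-4}+o(1)$.*

*(iv) $\mathrm{ave}_l\,\mathrm E|\rho_{l+1}-\bar\rho_{l+1}|\le C(\eta M)^{-1/2}+o(1)$.*

*Proof.* (i) The average of $y_ix_i$ in Step 3 is independent of $\widehat Q_l$. It has mean $\beta$ and covariance at most $CI/k$. Since $\mathrm{tr}\,\widehat Q_l\le1$, we have $\|\widehat Q_l(\widehat Q_l+\lambda I)^{-1}\|_F^2\le1/\lambda$. The map $Q\mapsto Q(Q+\lambda I)^{-1}$ is $\lambda^{-1}$-Lipschitz on positive semidefinite matrices, and $\mathrm E\|\widehat Q_l-Q_l\|_F^2\le1/n$. So the error is at most $C/(\lambda k)+C/(\lambda^2n)$.

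(ii) Both the law of the data and the function $\Delta_l$ are rotation-invariant. The expectation is therefore unchanged if the candidate is applied to randomly rotated data. It is then at most the number of candidates times $\mathrm E\Delta_l^TQ_l\Delta_l$, which is at most $CM\lambda$.

(iii) By (13), every vector $b$ satisfies
$$0\le\|\beta_l-b\|^2\le\|\beta-b\|^2-\rho_l+2\Delta_l^Tb .$$
Taking $b=\widetilde\beta$ and using (ii) gives the first claim. Taking $b=\beta_{l'}$ shows that $\|\beta_l-\beta_{l'}\|^2$ and $|\rho_l-\rho_{l'}|$ are both at most $\rho_{l'}-\rho_l+4|\Delta_l^T\beta_{l'}|$. By (i) and (ii), $\mathrm E|\Delta_l^T\beta_{l'}|\le CM^{-4}+o(1)$.

(iv) The variable $\rho_l$ does not depend on the last $k$ of the first $m_{l+1}$ observations. Resampling them therefore changes $\rho_{l+1}$ by at most $2\mathrm E|\rho_{l+1}-\rho_l|$ in $L^1$. By (iii) and telescoping, this has average at most $C/M+o(1)$. Apply Proposition 3.5 with $\alpha=\eta/(9M)$. □

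The next proposition is the main step. Put $\alpha_0=1$.

**Proposition 3.7.** *For $1\le j\le N$ and large $n$,*
$$\mathrm{ave}_l\,\mathrm{Var}\,F_{l,j}\le C\omega^2/\eta .$$
*There are constants $K_i$, depending only on $(L,\eta,\alpha_i)$, such that for $1\le i<j\le N$,*
$$\mathrm{ave}_l\,\big|\mathrm{Cov}(F_{l,i},F_{l,j})-\Phi(v,\bar\rho_{l+1})\big|\le\big(K_i\alpha_j^{1/6}+C\eta+o(1)\big)\,\omega^2 .$$
*Under (8), the last bound also holds for $i=0$.*

*Proof.* By Propositions 3.2(i) and 3.6(i), $F_{l,j}$ differs from $U_{m_l}[\beta_{l-2g_j}]$ by $o(\omega)$ in $L^2$. Apply Proposition 3.2(ii) to the latter statistic, with $d=g_jk$. We have
$$\iota\le4\,\mathrm E\|\beta_{l-2g_j}-\beta_{l-3g_j}\|^2.$$
By Proposition 3.6(iii) and telescoping, this has average at most $C\alpha_j+o(1)$. Since $n/d\le5/(\eta\alpha_j)$ for large $n$, the first claim follows.

For the second claim, write $m=m_l$ and $F=F_{l,i}$. The constant $K_i$ may increase from line to line. If $i\ge1$, then
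$$F=\mathrm{Sym}_{m_l}U_{m_{l-g_i}}[b_{l-2g_i}].$$
The inner U-statistic and the outer symmetrization each have at least $\eta\alpha_in/9$ spare observations. If $i=0$, the symmetrization has at least $\eta n/5$ spare observations, and $\mathrm{Var}\,\widetilde T\le C\omega^2$. In either case Proposition 3.2 gives $\mathrm E|f_c|^{3/2}\le K_i$ for the functions (5). Here $z_1',z_2'$ are new observations from the model, with errors $\varepsilon_1',\varepsilon_2'$.

*Reduction to two observations.* Compute $\beta_{l-2g_j}$ from $z_3,z_4,\dots$, and let $\Delta$ be $\beta$ minus this vector. Put $r_a'=\varepsilon_a'+x_a'^T\Delta$. Since $F$ is symmetric, (4) gives
$$\mathrm{Cov}(F,F_{l,j})=\mathrm E\big[F(z_1',z_2')\{u_\Delta(z_1')-\xi_\Delta(z_1')^T\xi_\Delta(z_2')\}\big]+o(\omega^2).$$
The variables $u_\Delta$ and $\xi_\Delta$ are conditionally centered, and $\Delta$ does not depend on $z_1,z_2$. So $F$ can be replaced by the first difference of (5) in the first term, and by the second difference in the second term.

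The product $\xi_\Delta(z_1')^T\xi_\Delta(z_2')$ differs from $r_1'r_2'\,x_1'^Tx_2'$ by a variable of bounded $L^2$ norm. By Proposition 3.2(iii), that variable contributes $O(\omega/n)=o(\omega^2)$. Hence
$$\omega^{-2}\,\mathrm{Cov}(F,F_{l,j})=\mathrm E[f_1u_\Delta(z_1')-f_2r_1'r_2']+o(1).\tag{14}$$
The same centering argument gives
$$\omega^{-2}\mathrm E[FA_m]=\mathrm E[f_1(\varepsilon_1'^2-v)],\qquad \omega^{-2}\mathrm E[FB_m]=\mathrm E[f_2\varepsilon_1'\varepsilon_2'].$$

*Passage to level $l+1$.* Replace $\Delta$ in (14) by $\Delta_{l+1}$, computed from $z_1,\dots,z_{m_{l+1}}$. Then insert (11) for the new pair, with $\Delta_{l+1}$ and $\rho_{l+1}$. Finally, replace $\rho_{l+1}$ by $\bar\rho_{l+1}$ in the two coefficients. Hölder's inequality with exponents $3/2$ and $3$, together with the symmetry of $\beta_{l+1}$, gives
$$\begin{aligned}\omega^{-2}\big|\mathrm{Cov}(F,F_{l,j})-\mathrm E[FS_m(\bar\rho_{l+1})]\big|\le{}&K_i\big(\mathrm E\|\beta_{l+1}-\beta_{l-2g_j}\|^2\big)^{1/3}+K_i\big(\mathrm E|\rho_{l+1}-\bar\rho_{l+1}|\big)^{1/3}\\&+|\mathrm Ef_1\psi_1|+|\mathrm Ef_2\psi_2|+o(1).\end{aligned}$$
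By Proposition 3.6(iii)–(iv) and concavity, the first two terms have average at most $K_i(\alpha_j^{1/3}+M^{-1/6})+o(1)$.

*Use of the probes.* Let $\widehat f_c$ be (5) with $\widehat F_{l,i}$ in place of $F$. The Monte Carlo error of $\widehat F_{l,i}$ has second moment at most $Cp/n^5$, so $\widehat f_c-f_c\to0$ in $L^{3/2}$. Clipping $\widehat f_c$ to $[-M,M]$ changes $\mathrm E\widehat f_c\psi_c$ by at most
$$M^{-1/4}\,\mathrm E\big[|\widehat f_c|^{5/4}|\psi_c|\big]\le K_iM^{-1/4}.$$

Let $f$ be the clipped function divided by $M$, averaged over its Monte Carlo randomness. Given $z_1,\dots,z_{m_{l+1}}$, both $f$ and $\Delta_{l+1}$ are fixed, so Proposition 3.4 applies conditionally. The corresponding probes approximate $w_a(f)$ with mean squared error at most $1/p$, and they are candidates of level $l+1$. By Proposition 3.6(ii),
$$|\mathrm Ef_c\psi_c|\le K_iM^{-1/4}+CM(\tau+\tau^{-1}M^{-4})+o(1)\le K_iM^{-1/4}+o(1).$$
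Since $1/M\le\alpha_j$, Proposition 3.3 completes the proof. □

The constant $K_i$ does not depend on $M$ or on $\alpha_j$ for $j>i$. We can therefore choose $\alpha_1,\dots,\alpha_N$ in turn so that
$$K_i\,\alpha_j^{1/6}\le\eta\qquad\text{for all }0\le i<j\le N.\tag{15}$$
This fixes the CCF.

**Theorem 3.8** (From regression to variance). *Suppose Assumption 3.1 holds. The CCF estimator $\widehat v$ is unbiased for $v$ at every parameter. For large $n$, all inputs and all $\theta\in\Omega_L$,*
$$\mathrm{Var}_\theta(\widehat v)\le\Phi\big(v,R_\theta(\widetilde\beta)\big)+C\eta\,p/n^2 .$$

*Proof.* Unbiasedness follows from (4). Put $\bar F_l=N^{-1}\sum_{j=1}^NF_{l,j}$. By Proposition 3.7, the diagonal terms contribute at most $C\omega^2/(N\eta)\le C\eta\omega^2$ to $\mathrm{ave}_l\mathrm{Var}\,\bar F_l$. Applying the same proposition and (15) to the other terms gives
$$\mathrm{ave}_l\,\mathrm{Var}\,\bar F_l\le\mathrm{ave}_l\,\Phi(v,\bar\rho_{l+1})+C\eta\omega^2.\tag{16}$$
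By convexity and the Monte Carlo bound, $\mathrm{Var}\,\widehat v$ is at most the left side plus $o(\omega^2)$. Finally, $\bar\rho_{l+1}\le R_\theta(\widetilde\beta)+CM^{-4}$ by Proposition 3.6(iii), and $M^{-4}\le\eta$. □

**Theorem 3.9** (From variance to regression). *Suppose Assumption 3.1 holds. For large $n$, all inputs and all $\theta\in\Omega_L$, the CCF estimator $\widehat\beta$ satisfies*
$$\Phi\big(v,R_\theta(\widehat\beta)\big)\le V_\theta(T)+C\eta\,p/n^2 .$$

*Proof.* Since $R_\theta(\widehat\beta)\le4L^2$, we may assume (8). For every $l$ with $M<l\le 2M$,
$$V_\theta(T)+o(\omega^2)\ge\mathrm{Var}\,F_{l,0}\ge2\,\mathrm{Cov}(F_{l,0},\bar F_l)-\mathrm{Var}\,\bar F_l .$$
Average over $l$, and use Proposition 3.7 with $i=0$, together with (15) and (16). This yields
$$\mathrm{ave}_l\,\Phi(v,\bar\rho_{l+1})\le V_\theta(T)+C\eta\omega^2.\tag{17}$$
By (13) and Proposition 3.6,
$$R_\theta(\widehat\beta)\le\bar\rho_{2M+1}+o(1)\le\bar\rho_{l+1}+CM^{-4}+o(1)$$
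for each such $l$. The theorem follows from the monotonicity and the Lipschitz bound for $\Phi$. □

Since $\Phi\ge2\omega^2/L^2$, both remainders are relative errors of order $\eta$.

The systematic over- and underestimation observed in [20] raises the question of whether bias can buy accuracy. In the present setting it cannot improve the local worst-case risk to first order.

**Corollary 3.10.** *Suppose Assumption 3.1 holds. For large $n$, every input $T$ and all $\theta\in\Omega_L$, the unbiased estimator $\widehat v$ satisfies*
$$\mathrm{Var}_\theta(\widehat v)\le V_\theta(T)+C\eta\,p/n^2 .$$

*Proof.* Under (8), combine (16) and (17). Otherwise use (16) and $\bar\rho_{l+1}\le L^2$. □

A known non-singular design covariance can be handled by whitening. The loss, the set $\Omega_L$ and the neighborhoods are then understood in the whitened coordinates. For the autoregressive covariance used in [20], the whitening matrix can be taken bidiagonal, so the perturbation $\delta$ changes at most $2s_n$ of the original coefficients.

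## 4. Computational consequences

### 4.1. Computational cost of CCF

We count a real arithmetic operation, a comparison, an elementary function, and a Gaussian or uniform draw as one step each. The inputs must accept arbitrary real samples, since they are evaluated on modified data.

Each level of the CCF takes polynomially many steps and makes polynomially many calls to the inputs and to lower levels. There are $2M+2$ levels, so the total number of steps and calls is $n^{O(M)}$. Here $M$ depends only on $(L,\eta)$. Hence polynomial-time inputs give polynomial-time outputs. The exponent is very large, and we present the CCF as a reduction, with no claim of practical speed.

### 4.2. Moderately sparse scenarios

For $\gamma>1$ let $n=\lfloor p/\gamma\rfloor$. Then $n\Phi$ converges to
$$\varphi_\gamma(v,\rho)=2\gamma(v+\rho)^2+2(v^2-\rho^2).$$
For $0<\kappa<1$, let $\Theta=\{\theta\in\Omega_L:\|\beta\|_0\le\kappa p\}$. Taking infima over polynomial-time estimators, define
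$$\mathsf R(\gamma,\kappa,L)=\inf_b\limsup_{p\to\infty}\sup_{\theta\in\Theta}\frac{R_\theta(b)}v,\qquad \mathsf V(\gamma,\kappa,L)=\inf_T\limsup_{p\to\infty}\sup_{\theta\in\Theta}n\,\mathrm E_\theta\Big(\frac Tv-1\Big)^2 .$$

**Corollary 4.1.** *In model (1), at every continuity point of $\mathsf R$, and hence for almost every $(\gamma,\kappa,L)$,*
$$\mathsf V=2\gamma(1+\mathsf R)^2+2(1-\mathsf R^2).$$

*Proof.* Let $\gamma'>\gamma$. Apply Theorem 3.8 to a nearly optimal regression estimator for $(\gamma',\kappa,L)$, with $(1+\eta)\gamma<\gamma'$. Letting $\eta\to0$ and then $\gamma'\downarrow\gamma$ gives $\mathsf V\le\varphi_\gamma(1,\mathsf R)$.

Conversely, let $\gamma'<\gamma$, $\kappa'<\kappa$ and $L'<L$. For large $p$, the neighborhood defining $V_\theta$ at any point of the smaller parameter set lies in $\Theta$. Apply Theorem 3.9 to a nearly optimal $T$, with $(1+\eta)\gamma'<\gamma$. Letting $\eta\to0$ gives $\varphi_\gamma(1,\mathsf R(\gamma',\kappa',L'))\le\mathsf V$. Continuity then gives the reverse inequality.

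Finally, $\mathsf R$ is finite and non-decreasing in each argument, so it is continuous almost everywhere. □

Corollary 4.1 uses no hardness assumption. We next connect variance estimation with the conjectured optimality of AMP.

Fix $v$, and let the variables $\sqrt p\,\beta_j$ be independent with a known finitely supported law $\pi$. Let $\mathrm{mmse}_\pi(u)$ be the Bayes squared-error risk for estimating a variable with law $\pi$ in Gaussian noise of variance $u$. Define
$$\rho^{(0)}=\int b^2\,\pi(db),\qquad \rho^{(t+1)}=\mathrm{mmse}_\pi\big(\gamma(v+\rho^{(t)})\big).$$
This sequence decreases to a limit $\rho_{\rm AMP}(\gamma)$. By the state evolution theorem [3, Theorem 1], the estimator given by $t$ steps of AMP with posterior-mean denoisers has squared error converging to $\rho^{(t)}$ in probability.

**Corollary 4.2.** *In model (1), suppose that $\rho_{\rm AMP}$ is continuous at $\gamma>1$ and that $\sqrt p\ll s_n\ll n$. Put $\varphi_*=\varphi_\gamma(v,\rho_{\rm AMP}(\gamma))$.*

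*(i) For every $c>0$ there is an unbiased polynomial-time estimator $\widehat v$, whose construction depends on $(\pi,v,\gamma,c)$, with*
$$\limsup_{p\to\infty} n\,\mathrm E_\pi\mathrm{Var}_\theta(\widehat v)\le\varphi_*+c.$$

*(ii) Suppose that a polynomial-time estimator $T$ has $\limsup_{p\to\infty} n\,\mathrm E_\pi V_\theta(T)<\varphi_*$. Then, for all $\gamma'<\gamma$ close enough to $\gamma$, some polynomial-time regression estimator at ratio $\gamma'$ has asymptotic Bayes risk strictly below $\rho_{\rm AMP}(\gamma')$.*

*Proof.* Choose $L$ so that $\theta\in\Omega_L$ almost surely.

For (i), apply Theorem 3.8 to $t$ steps of AMP at a ratio slightly above $\gamma$. After projection onto the ball, the loss is bounded and has the same limit. So its risk $R_\theta$ converges in probability under the prior. Take the ratio close to $\gamma$, $t$ large and $\eta$ small.

For (ii), average Theorem 3.9 over the prior and use the convexity of $\Phi$. For all small $\eta$, the asymptotic Bayes risk of $\widehat\beta$ is at most $\rho_{\rm AMP}(\gamma)-c$, with $c>0$ independent of $\eta$. Choose $\gamma'$ with $\rho_{\rm AMP}(\gamma')>\rho_{\rm AMP}(\gamma)-c$, and then $\eta$ with $(1+\eta)\gamma'<\gamma$. □

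Thus, if AMP is optimal among polynomial-time regression algorithms, then $\varphi_*/n$ is a lower bound on the average local risk of polynomial-time variance estimators. We do not prove that conjecture.

### 4.3. Extremely sparse scenarios

The neighborhood in Theorem 3.9 contains vectors with more than $\sqrt p$ small non-zero entries, and some condition of this kind is necessary. The theorem implies
$$V_\theta(T)\ge(1-o(1))\,\frac{2v^2(n+p)}{n^2}$$
for every $T$. In contrast, the scaled lasso is asymptotically normal with the oracle variance $2v^2/n$ when $\|\beta\|_0\log p=o(\sqrt n)$ [17]. Our equivalence therefore does not cover estimators that are required to work only in such extremely sparse models.

## 5. Conclusion

For isotropic Gaussian designs with $n\le p=o(n^2)$ and bounded parameters, variance estimation and regression reduce to each other in polynomial time. The regression risk and the local variance risk are linked by the quadratic function (3), up to an arbitrarily small fixed slack. The link that the NAEN has with a regression estimator, through its optimal value, thus has a counterpart for every locally accurate variance estimator.

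The reductions use a known design law and a fixed bound on the signal, and their running time has a large exponent. Removing either restriction, or reaching the same variance with a practical algorithm, remains open.
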